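# A First-Moment Analysis of the Path Elimination Window for Maximum-Likelihood Sequential-Search Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shieh, Chen and Han derived a random coding bound for early elimination in the maximum-likelihood sequential decoding algorithm (MLSDA). Their bound concerns a likelihood comparison between a transmitted path segment and a competitor that is at least $\Delta$ levels longer. This work proves the bound for every discrete memoryless channel, with the same exponent and constant, from a single conditional first moment. The proof takes a few lines and requires only pairwise independence of path labels.

The likelihood comparison is not exactly the comparison that the decoder makes. We show that the bound, read literally as a statement about the decoder, is false in general. The same short proof gives a corrected bound for the decoder. For random time-varying convolutional codes at the cutoff rate of a binary symmetric channel, windows of $1.82$ constraint lengths at rate one-half and $1.03$ at rate one-third are then sufficient in the sense of error exponents.

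**Index Terms**

Sequential decoding, maximum-likelihood, early elimination, random coding

## I. Introduction

A practical decoder for a long convolutional code cannot keep every decision open until the end of the message. For the Viterbi algorithm, Forney [5] found a sufficient decision delay by comparing the exponent of the truncation error with Viterbi's exponent for maximum-likelihood (ML) decoding [6].

A similar question arises for the MLSDA of Han, Chen and Wu [7], a priority-first search that finds an ML codeword. In [1], Shieh, Chen and Han proposed *early elimination*, which discards a top path lagging $\Delta$ or more levels behind the deepest expanded node. Their main result is an exponential bound in $\Delta$. For the binary symmetric channel (BSC) at the cutoff rate, they inferred sufficient windows of $2.00$ and $1.00$ constraint lengths at rates $1/2$ and $1/3$.

The random coding analysis was continued in [2]–[4], and the dissertation [3] reports $2.2$ and $1.2$ for these windows. Only the abstracts of [2]–[4] were available to us, so our comparison of proofs is with [1]. We know of no simpler published proof.

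The derivation in [1] adapts Gallager's method [8] to paths of unequal length. It bounds an indicator by a fractional power of a sum over the codebook and sums over all received sequences. It then factors the ensemble average, applies Jensen's inequality, and reduces the result to single letters. It also imports from [7] an optimality property of the deepest expanded path.

In this paper, we cut each competitor at a lead of exactly $\Delta$ levels and condition on the transmitted and received sequences. Markov's inequality then gives a product of independent factors, from which the bound is read off. No fractional moment of a codebook sum, Jensen step or result from [7] is needed. The tools are classical. Conditioning before taking a union bound appears in [9, Sec. 5.6] and underlies the random-coding union bound [10]. Its combination with Markov's inequality appears in [11].

One step of [1] needs correction. The metric comparison made by the decoder is identified there with a likelihood comparison, but the two differ for paths of unequal length. Our argument covers both. For the likelihood comparison it gives the bound of [1] in full (Corollary 1), and for the decoder it gives a corrected bound (Corollary 2). The revised figures in [3] suggest that this step was later amended, so we claim no priority for the correction. A counterexample shows that the uncorrected statement about the decoder cannot be proved.

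Section II fixes the model and states the bound of [1]. Section III identifies the event behind an elimination error. Section IV contains the short proof, and its derivation of the bound of [1] depends only on Section II. Section V treats the BSC and gives the counterexample, and Section VI concludes. All logarithms are natural.

## II. Preliminaries

### A. System Model and Code Ensemble

Consider the terminated trellis of an $(n,k,m)$ convolutional code with $m\ge1$ and $L$ information blocks. Its levels are $0,\dots,L+m$, and paths can split only at levels below $L$. Each branch carries $n$ symbols. At most $e^{nR}$ branches leave a node, where $R=(k/n)\log2$ for a binary code. We write $w_1,w_2,\dots$ for the symbols along a path $\boldsymbol w$, and $\boldsymbol w_{[t]}$ for its first $t$ branches.

The path $\boldsymbol x$ of a fixed message is sent over a discrete memoryless channel $P(r|x)$, and $\boldsymbol r$ is received. With $M(r)\triangleq\max_xP(r|x)$, the MLSDA metric is

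$$\mu(\boldsymbol w)\triangleq\sum_j\log\frac{M(r_j)}{P(r_j|w_j)}. \tag{1}$$

For binary inputs this is the Wagner-rule metric of [7]: a term is zero if $w_j$ agrees with the hard decision, and is the magnitude of the log-likelihood ratio otherwise. All terms are nonnegative, and the complete paths of least metric are the ML paths.

Probabilities are averaged over a random labeling of the trellis. Throughout, we assume the following for some input distribution $\boldsymbol p$.

- **(A)** The symbols of $\boldsymbol x$ are i.i.d. with law $\boldsymbol p$.
- **(B)** The symbols of any one path segment that shares no branch with $\boldsymbol x$ are i.i.d. with law $\boldsymbol p$, independently of $(\boldsymbol x,\boldsymbol r)$.

These hold when all labels are drawn independently. They also hold, with uniform $\boldsymbol p$, for the *binary time-varying ensemble*. There, the branch of section $t$ with register contents $\boldsymbol u\in GF(2)^{k(m+1)}$ has label $\boldsymbol uG_t+\boldsymbol c_t$, where all $G_t$ and $\boldsymbol c_t$ are independent and uniform. Indeed, for $\boldsymbol u\ne\boldsymbol u^*$, the vectors $\boldsymbol u^*G_t+\boldsymbol c_t$ and $(\boldsymbol u-\boldsymbol u^*)G_t$ are independent and uniform.

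### B. The Random Coding Bound of Shieh, Chen and Han

Fix an integer $\Delta\ge1$ and a node $A$ of $\boldsymbol x$, and count levels and symbols from $A$. A *rival* is a path from $A$ that shares no branch with $\boldsymbol x$. These are the competitors whose labels can be treated as independent of the transmitted one, as is done in [1]. The set $\mathscr C_\beta$ of rivals with $\beta$ branches does not depend on the labels, and $|\mathscr C_\beta|\le e^{n\beta R}$.

Let $P_{\rm lik}$ be the probability of the event analyzed in [1, (9)], namely that

$$\prod_{j=1}^{n\ell}P(r_j|x_j)\le\prod_{j=1}^{n\beta}P(r_j|w_j) \tag{2}$$

for some $\ell\ge1$, $\beta\ge\ell+\Delta$ and $\boldsymbol w\in\mathscr C_\beta$. For $0<\rho\le1$, put

$$f(r)\triangleq\sum_xp(x)P(r|x)^{1/(1+\rho)},\qquad Q(r)\triangleq\sum_xp(x)P(r|x),$$

$$E_0(\rho)\triangleq-\log\sum_rf(r)^{1+\rho},\qquad E_1(\rho)\triangleq-\log\sum_rQ(r)f(r)^\rho.$$

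The main bound [1, (12)] states that, if $\lambda\triangleq E_0(\rho)-\rho R>0$, then

$$P_{\rm lik}\le K_n\exp\{-n\Delta[E_1(\rho)-\rho R]\},\qquad K_n\triangleq\frac{e^{-n\lambda}}{1-e^{-n\lambda}}. \tag{3}$$

By the *exponent* of a probability we mean the lower limit of $-1/n$ times its logarithm as $n\to\infty$, with $R,L,m,\Delta$ fixed. For each $\rho$ choose $\boldsymbol p$ to maximize $E_0(\rho)$, and define

$$E_{el}(R)\triangleq\sup\,[E_1(\rho)-\rho R],\qquad E_c(R)\triangleq\sup E_0(\rho),$$

where both suprema are over $0<\rho\le1$ with $\lambda>0$. The function $E_c$ is Viterbi's ML exponent per constraint length, which is tight between the cutoff rate $R_0=E_0(1)$ and the capacity $C$ [6].

Following [1] and [5], we call a probability *exponentially negligible* if its exponent exceeds $(m+1)E_c(R)$. The window condition [1, (13)] is

$$\Delta E_{el}(R)>(m+1)E_c(R). \tag{4}$$

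## III. Early Elimination in the Priority-First Search

The decoder of [1] can be described as follows.

**Trellis-Based MLSDA with Early Elimination**

*Step 1. Put the origin in the stack, and set $\ell_{\max}=0$.*

*Step 2. Remove a path of least metric, called the top path. If it is complete, output it and stop. If its level is at most $\ell_{\max}-\Delta$, eliminate it and repeat this step.*

*Step 3. Otherwise expand it: close its end node, raise $\ell_{\max}$ to its level if necessary, and insert those one-branch extensions that do not end at closed nodes. Of two stacked paths ending at the same node, keep one of least metric. Return to Step 2.*

Ties are resolved by level and by independent coin flips, as in [1]. Since an extension never lowers the metric, we have the familiar property of Dijkstra's algorithm [12]:

$$\text{the metrics of successive top paths are nondecreasing.} \tag{5}$$

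Let $P_{\rm add}$ be the probability that $\boldsymbol x$ is the unique ML path but is not output. This is the additional block error probability due to early elimination, with ML ties counted as ML errors.

Suppose that this event occurs. By uniqueness, each prefix of $\boldsymbol x$ has strictly smaller metric than every other path to the same node. It therefore never loses a merge and, by (5), never finds its end node already closed. While a prefix of $\boldsymbol x$ is in the stack, no other complete path can be output. Hence some prefix $\boldsymbol x_{[i]}$ is eliminated in Step 2.

By then a path $\boldsymbol v$ of level at least $i+\Delta$ has been expanded, and (5) gives $\mu(\boldsymbol v)\le\mu(\boldsymbol x_{[i]})$. The path $\boldsymbol v$ does not extend $\boldsymbol x_{[i]}$, which was never expanded. Let $A$, at level $t$, be the last node common to $\boldsymbol v$ and $\boldsymbol x$. If $t\ge i$, then

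$$\mu(\boldsymbol v)\ge\mu(\boldsymbol v_{[t]})>\mu(\boldsymbol x_{[t]})\ge\mu(\boldsymbol x_{[i]}),$$

a contradiction. So $t<i$, and also $t<L$ because the paths split at $A$. Since $\mu(\boldsymbol v_{[t]})\ge\mu(\boldsymbol x_{[t]})$, the inequality $\mu(\boldsymbol v)\le\mu(\boldsymbol x_{[i]})$ survives deleting the first $t$ branches of both paths. This proves the following.

**Lemma 1.** *Suppose that $\boldsymbol x$ is the unique ML path but is not output. Then, counting from one of the first $L$ nodes of $\boldsymbol x$, there exist $\ell\ge1$, $\beta\ge\ell+\Delta$ and $\boldsymbol w\in\mathscr C_\beta$ with $\mu(\boldsymbol w)\le\mu(\boldsymbol x_{[\ell]})$.*

By (1), the inequality in Lemma 1 reads

$$\prod_{j=1}^{n\ell}P(r_j|x_j)\prod_{j=n\ell+1}^{n\beta}M(r_j)\le\prod_{j=1}^{n\beta}P(r_j|w_j). \tag{6}$$

The factors $M(r_j)\le1$ are missing from [1, (8)]. Thus (2) implies (6), but the converse can fail.

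## IV. First-Moment Analysis of the Early-Elimination Window

To treat (2) and (6) together, take any *score* $q(x,r)\in[0,1]$ that is positive whenever $P(r|x)>0$. Give a path the score $q(\boldsymbol w)\triangleq\prod_jq(w_j,r_j)$. Let $\mathcal E_q$ be the event that, for some $\ell\ge1$, a rival with at least $\ell+\Delta$ branches scores at least $q(\boldsymbol x_{[\ell]})$. For $0<\rho\le1$, define

$$g(r)\triangleq e^R\sum_xp(x)q(x,r),\qquad a\triangleq\mathbb E\left[\left(\frac{g(r_1)}{q(x_1,r_1)}\right)^{\rho}\right],\qquad b\triangleq\mathbb E\left[g(r_1)^\rho\right].$$

Shortening a rival cannot lower its score, so only rivals with exactly $\ell+\Delta$ branches matter. Let $\pi_\ell$ be the conditional probability, given $(\boldsymbol x,\boldsymbol r)$, that one of them scores at least $q(\boldsymbol x_{[\ell]})$. There are at most $e^{n(\ell+\Delta)R}$ of them, so by (B) their total score has conditional mean at most $\prod_{j\le n(\ell+\Delta)}g(r_j)$. Markov's inequality gives

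$$\pi_\ell\le\prod_{j=1}^{n\ell}\frac{g(r_j)}{q(x_j,r_j)}\ \prod_{j=n\ell+1}^{n(\ell+\Delta)}g(r_j).$$

The factors are independent by (A) and the memorylessness of the channel. As $0\le\pi_\ell\le1$,

$$\mathbb E[\pi_\ell]\le\mathbb E[\pi_\ell^{\,\rho}]\le a^{n\ell}b^{n\Delta}.$$

Summing over $\ell$ completes the proof of the following.

**Theorem 1.** *Under (A) and (B), for every score $q$ and every $0<\rho\le1$,*

$$\Pr(\mathcal E_q)\le b^{n\Delta}\sum_{\ell=1}^{L+m}a^{n\ell}. \tag{7}$$

Now take $q(x,r)=P(r|x)^{1/(1+\rho)}$. Then $\Pr(\mathcal E_q)=P_{\rm lik}$ and $g=e^Rf$, so

$$a=e^{\rho R}\sum_{x,r}p(x)P(r|x)^{1/(1+\rho)}f(r)^\rho=e^{-\lambda},\qquad b=e^{\rho R-E_1(\rho)}.$$

For $\lambda>0$, the sum in (7) is at most $K_n$, which tends to zero as $n\to\infty$. This is the main result of [1].

**Corollary 1.** *Under (A) and (B), inequality (3) holds for every discrete memoryless channel, every $\boldsymbol p$, all $n,L,m,\Delta$, and every $0<\rho\le1$ with $\lambda>0$. Optimizing over $\rho$ and the corresponding $\boldsymbol p$ gives the exponent bound $\Delta E_{el}(R)$, so $P_{\rm lik}$ is exponentially negligible under (4).*

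For the decoder, take instead $q(x,r)=[P(r|x)/M(r)]^s$ with $s>0$. Then $q(\boldsymbol w)=e^{-s\mu(\boldsymbol w)}$, and Lemma 1 with Theorem 1 gives

$$P_{\rm add}\le L\,b^{n\Delta}\sum_{\ell=1}^{L+m}a^{n\ell}. \tag{8}$$

The factor $M(r)^s$ cancels in $g/q$. For $s=1/(1+\rho)$ we therefore still have $a=e^{-\lambda}$, and only $b$ changes.

**Corollary 2.** *Under the assumptions of Corollary 1,*

$$P_{\rm add}\le LK_n\exp\{-n\Delta[\tilde E_1(\rho)-\rho R]\},\qquad \tilde E_1(\rho)\triangleq-\log\sum_r\frac{Q(r)f(r)^\rho}{M(r)^{\rho/(1+\rho)}}.$$

*Hence, for the optimizing $\boldsymbol p$, $P_{\rm add}$ is exponentially negligible under (4) once $E_1$ is replaced by $\tilde E_1$ in the definition of $E_{el}$.*

The factor $L$ appears because $P_{\rm add}$ is a probability per block, whereas (3) is per node.

## V. Early-Elimination Windows for Binary Symmetric Channels

This section is not needed for Corollaries 1 and 2. It determines what remains of the numerical conclusions of [1] for the decoder itself.

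We use the binary time-varying ensemble on a BSC with crossover probability $0<\epsilon<1/2$, at a rate $R_0\le R<C$. Here

$$R_0=\log2-2\log\left(\sqrt\epsilon+\sqrt{1-\epsilon}\right),$$

and $\mu$ is proportional to the Hamming distance from $\boldsymbol r$. The shifts $\boldsymbol c_t$ do not affect these distances, so the results also hold for linear codes.

Let $\delta\in(\epsilon,1/2)$ solve $h(\delta)=\log2-R$, where $h$ is the binary entropy function. The function

$$\psi(y)\triangleq\log(1-\epsilon+\epsilon e^y)-\delta y$$

is strictly convex and tends to infinity as $y\to\infty$. It has $\psi(0)=0$ and $\psi'(0)<0$, and hence a unique positive root $\theta$. Such roots are standard in ruin problems and in the analysis of sequential decoding [13]. Put

$$\gamma\triangleq\frac{\epsilon e^\theta}{1-\epsilon+\epsilon e^\theta},\qquad \ell^*\triangleq\left\lfloor\frac{\Delta\delta}{\gamma-\delta}\right\rfloor+1,$$

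noting that $\gamma-\delta=\psi'(\theta)>0$.

### A. Upper and Lower Bounds

Choose $s$ in (8) so that $q(x,r)$ equals $1$ when $x=r$ and $z\triangleq\delta/(1-\delta)$ otherwise. Then $g=e^R(1+z)/2=z^\delta$. With $y=\rho\log(1/z)$, this gives $a=e^{\psi(y)}$ and $b=e^{-\delta y}$. At $\rho=1$, the Cauchy–Schwarz inequality yields

$$a=\tfrac12e^R(1+z)(1-\epsilon+\epsilon/z)\ge e^{R-R_0}\ge1.$$

Hence $\theta\le\log(1/z)$, and some $\rho\in(0,1]$ makes $y=\theta$. For this $\rho$ we have $a=1$, so

$$P_{\rm add}\le L(L+m)\,e^{-n\Delta\theta\delta}. \tag{9}$$

For a bound in the other direction, assume $L\ge\ell^*+\Delta$ and measure metrics as Hamming distances. Since $(\ell^*+\Delta)\delta<\ell^*\gamma$, we can fix $d\in(\delta,1/2)$ with $(\ell^*+\Delta)d<\ell^*\gamma$. Condition on the whole noise sequence, whose block in section $t$ is $\boldsymbol e_t$.

Let $\boldsymbol w^{(t)}$ be the first path expanded at level $t$. For $t<L$, its successors enter the stack. They stay there, or are replaced by paths that are no worse, until the first expansion at level $t+1$. Thus $\boldsymbol w^{(t+1)}$ exists, and its metric is at most that of the best successor of $\boldsymbol w^{(t)}$.

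The path $\boldsymbol w^{(t)}$ is selected without examining $G_{t+1}$. An outgoing branch with register contents $\boldsymbol u$ adds the weight of $(\boldsymbol u-\boldsymbol u^*)G_{t+1}+\boldsymbol e_{t+1}$ to the metric, where $\boldsymbol u^*$ denotes the transmitted contents. At least $2^k-1$ of these branches have $\boldsymbol u\ne\boldsymbol u^*$. Their vectors are uniform and pairwise independent, because two distinct nonzero binary vectors are linearly independent. The number of them with weight at most $nd$ has mean

$$\nu\ge(2^k-1)2^{-n}\binom n{\lfloor nd\rfloor}=e^{n[h(d)-h(\delta)]+o(n)}\to\infty$$

and variance at most $\nu$. By Chebyshev's inequality, it is zero with probability at most $1/\nu$. Therefore, with probability $1-o(1)$ uniformly in the noise, $\boldsymbol w^{(\ell^*+\Delta)}$ has metric at most $n(\ell^*+\Delta)d<n\ell^*\gamma$.

Suppose also that the first $n\ell^*$ noise symbols contain at least $n\ell^*\gamma$ ones. By (5), $\boldsymbol x_{[\ell^*]}$ can then reach the top only after $\boldsymbol w^{(\ell^*+\Delta)}$ has been expanded. It is thus never expanded, and the decoder errs. By Stirling's formula, this noise event has probability at least $e^{-n\ell^*D+o(n)}$, where

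$$D=\gamma\log\frac\gamma\epsilon+(1-\gamma)\log\frac{1-\gamma}{1-\epsilon}=\theta(\gamma-\delta).$$

The last equality uses $\psi(\theta)=0$. Since $\ell^*(\gamma-\delta)\le\Delta\delta+1$, we have proved the following.

**Theorem 2.** *For the binary time-varying ensemble on a BSC with $R_0\le R<C$, inequality (9) holds. If also $L\ge\ell^*+\Delta$, the total block error probability $P_{\rm err}$ of the MLSDA with early elimination satisfies*

$$\limsup_{n\to\infty}-\frac1n\log P_{\rm err}\le\Delta\theta\delta+\theta. \tag{10}$$

### B. Numerical Windows and a Counterexample

For the BSC, $E_0$ is increasing and strictly concave with $E_0(0)=0$. At $R=R_0$, every $0<\rho<1$ therefore has $\lambda>0$, and $E_c(R_0)=R_0$. By (9), $P_{\rm add}$ is exponentially negligible when $\Delta/(m+1)>R_0/(\theta\delta)$.

In the table below, $\epsilon$ is chosen so that $R=R_0$. The intervals for $\theta$ follow from the signs of $\psi$ at their endpoints.

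| $k/n$ | $\epsilon$ | $\delta$ | $\theta$ | Sufficient $\Delta/(m+1)$ | Value in [1] | Value in [3] |
|---|---|---|---|---|---|---|
| $1/2$ | $0.044910$ | $0.110028$ | $(1.74,\,1.75)$ | $1.82$ | $2.00$ | $2.2$ |
| $1/3$ | $0.095352$ | $0.173952$ | $(1.29,\,1.30)$ | $1.03$ | $1.00$ | $1.2$ |

The rate one-half conclusion of [1] thus holds for the decoder. The rate one-third conclusion does not, as we now show.

Take $R=R_0=\frac13\log2>0.231$, $m\ge400$, $\Delta=m+2$ and $L\ge\ell^*+\Delta$. Letting $\rho\uparrow1$ gives

$$E_{el}(R_0)\ge E_1(1)-R_0=\tfrac12(\log2-R_0)=R_0,$$

so condition (4) holds.

Let $P_{\rm ML}$ be the probability that $\boldsymbol x$ is not the unique ML path. That event requires a detour that is at least as likely as the segment of $\boldsymbol x$ it replaces. A detour starts at one of $L$ nodes and has $t+m$ branches for some $1\le t\le L$. For each start and each $t$ there are at most $e^{ntR}$ detours. By Markov's inequality applied to the square root of the likelihood ratio, each wins or ties with probability at most $e^{-n(t+m)R_0}$. Hence

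$$P_{\rm ML}\le L^2e^{-nmR_0}.$$

On the other hand, $\theta<1.3$ and $\delta<0.174$, so the right side of (10) is less than

$$0.2262(m+2)+1.3<0.231\,m<mR_0.$$

Since $P_{\rm add}\ge P_{\rm err}-P_{\rm ML}$, the exponent of $P_{\rm add}$ is less than $mR_0$, and therefore less than $\Delta E_{el}(R_0)$. The additional error is exponentially *larger* than the ML error, although (4) holds. Consequently, $P_{\rm lik}$ cannot be replaced by $P_{\rm add}$, or by $P_{\rm add}/L$, in (3). This example is asymptotic and does not conflict with the simulations of short codes in [1].

## VI. Concluding Remarks and Future Work

One conditional first moment proves the random coding bound of [1] with its original constant and exponent. Changing the score in the same argument gives a valid bound for the decoder. On the BSC with $R_0\le R<C$, the resulting exponent $\theta\delta$ per level of window also appears in a lower bound on the total error probability. Whether optimizing $s$ and $\rho$ in (8) is similarly tight for soft-decision channels is left for future work.
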